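# One Active Robot Controls a School of Passive Jointed Robots Atop a Free Platform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric two-link robots rolling on a freely translating platform are coupled by its recoil. We consider a school in which one robot has an actuated joint and any number $N\ge1$ of others have undamped springs at their joints. Actuation can neither create nor destroy a passive robot that is straight and not flexing, or a pair of like passive robots moving in unison. We prove that at zero total momentum, the single joint torque steers the school exactly between any two states that have neither feature. The position, heading, shape, and velocity of every robot can thus be prescribed at once. We assume that each robot's head is longer than its tail and that flexing always propels it forward. We also exclude a parameter coincidence, in a way that admits both identical robots and generically different ones. Collisions are ignored, and neither torque nor time is bounded in advance. The passive robots are essential, since the active robot alone on a heavy platform cannot stop once it is rolling forward.

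## I. Introduction

A dead fish can be made to swim by the wake of an obstacle [2]. Within a school, however, the flow is produced by other fish, and these must swim, turn, and recoil in order to produce it. How much authority does one swimmer have over neighbors that do nothing but yield?

Moradi and Kelly [1] give this question a mechanical form. Their swimmers are two-link wheeled robots, and their medium is a platform free to translate. They simulate two active robots, and they design a heading controller for one passive robot with the platform's acceleration as the input. They observe that two front-to-back symmetric robots could supply this acceleration, whereas asymmetric robots roll away and reorient as they try. They leave the control of mixed populations of active and passive asymmetric robots as their next objective.

The closest earlier work also prescribes the platform's motion in order to control passive vehicles. Entrainment and dispersal of Chaplygin beanies are studied in [3], [4], and a passive three-link robot is treated in [5]. In [4], a single spring-loaded beanie on a free platform is also shown to approach straight rolling. Ensembles of rigid bodies can be controlled by a common input [6], but the proof depends on recurrence of the free dynamics. Our robots aren't recurrent. Like the roller racer [7], they accumulate momentum in one direction.

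In the present paper we show that one active robot suffices to control the whole school, itself included. Section II presents the model, our two assumptions on its parameters, and the theorem. In Section III we bring the passive robots close to straight rolling by minimizing energy. In Section IV we show that straight passive robots give the platform an anisotropic inertia, against which the active robot can brake. In Section V the active robot addresses its neighbors individually by running in circles. Section VI joins these local results into a global one. The use of closed reference motions follows Coron's return method [8], and Lemma 3 uses the enlargement technique of Jurdjevic and Kupka [9].

As in [1], the wheels never slip, there is no damping, and robots and links may pass through one another. We make no quantitative claim about fish.

## II. Dynamics of a mixed school on a free platform

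The robots are numbered $0,\dots,N$, and robot $0$ is active. We omit the index when discussing one robot. Its tail and head have lengths $2a$ and $2b$, masses $m_t$ and $m_h$, and central inertias $J_t$ and $J_h$. Each link has its wheel and its center of mass at its midpoint. Set
$$\ell=a+b,\quad m=m_t+m_h,\quad \mu_t=J_t/a^2,\quad \mu_h=J_h/b^2,\quad \mu=\mu_t+\mu_h .$$

Let $z$ be the position of the joint relative to the platform, and let $w=\dot z$. The tail has heading $\theta$ and the head has heading $\phi=\theta+\alpha$. With $e_\theta=(\cos\theta,\sin\theta)$ and $n_\theta=(-\sin\theta,\cos\theta)$, define
$$\zeta=(v_t,s_t,v_h,s_h)=(w\cdot e_\theta,\ w\cdot n_\theta,\ w\cdot e_\phi,\ w\cdot n_\phi).$$
We give these vectors the inner product with weights $(m_t,\mu_t,m_h,\mu_h)$. The no-slip constraints leave $w$ free and require
$$\dot\theta=s_t/a,\qquad \dot\phi=-s_h/b. \tag{1}$$

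The robot's momentum relative to the platform is $Bw$, where $B=m_te_\theta e_\theta^T+m_he_\phi e_\phi^T$. Let $V$ be the platform's velocity, $A=\dot V$ its acceleration, and $\tau$ the joint torque. D'Alembert's principle gives
$$m_t\dot v_te_\theta+\mu_t\dot s_tn_\theta+m_h\dot v_he_\phi+\mu_h\dot s_hn_\phi+BA=-\tau\,(n_\theta/a+n_\phi/b). \tag{2}$$
For a passive robot, $\alpha\in\mathbb R$ and $\tau=-k\alpha$ with $k>0$. The only input is $\tau_0$. Zero total momentum means that
$$\Big(\mathcal M+\sum_{i=0}^N m_i\,\mathrm{Id}\Big)V+\sum_{i=0}^N B_iw_i=0, \tag{3}$$
where $\mathcal M=M\,\mathrm{Id}$ and $M>0$ is the platform's mass. A *state* lists $(z_i,\theta_i,\alpha_i,w_i)$ for all robots. The total energy $E$ satisfies $\dot E=\tau_0\dot\alpha_0$.

When a joint is locked, $\zeta$ is a multiple of
$$(b+a\cos\alpha,\ a\sin\alpha,\ a+b\cos\alpha,\ -b\sin\alpha).$$
Let $U(\alpha)$ be this vector normalized. In general, $\zeta=pU+\dot\alpha H$ with $H(\alpha)\perp U(\alpha)$, and $p$ is a normalized nonholonomic momentum [10]. Write the relative momentum of the motion $U$ as $\beta(\alpha)e_\psi$ with $\beta>0$. This defines a mean heading $\psi$. Pairing (2) with the motion $U$ yields
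$$\dot p=g(\alpha)\dot\alpha^2-\beta\,e_\psi\cdot A,\qquad g=\langle H,U'\rangle. \tag{4}$$

We will need the constants
$$\mathcal J=\frac{\mu a^2b^2}{\ell^2},\qquad \gamma=\frac{\mu_hb-\mu_ta}{\mu ab},\qquad \chi=\frac{m_ha-m_tb}{m},\qquad \omega=\sqrt{k/\mathcal J}.$$
Two passive robots are *copies* if they have the same lengths and proportional values of $(m_t,m_h,J_t,J_h,k)$. We make two assumptions.

**(A1)** Every robot has $b>a$ and $g(\alpha)>0$ for all $\alpha$.

**(A2)** Passive robots with the same pair $(\omega,\gamma)$ are copies.

Assumption (A1) says that flexing propels the robot forward. Since $g(0)=\mathcal J\gamma/\sqrt m$, it implies $\gamma>0$. For the inertias used in [1] we have $\mu_t=m_t$ and $\mu_h=m_h$, and direct calculation shows that $g$ has the sign of
$$m_hb^2-m_ta^2+(m_h-m_t)ab\cos\alpha .$$
For such robots, (A1) holds whenever the head is longer than the tail and no lighter. Assumption (A2) holds for identical robots and for generic parameters.

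A robot is *straight* if $\alpha=\dot\alpha=0$. Two passive copies are *twins* if they have the same $(\theta,\alpha,w)$. A state is *admissible* if it has no straight passive robot and no twins.

**Theorem.** *Assume (A1), (A2), and $N\ge1$, and restrict the active joint to $|\alpha_0|<\bar\alpha$ for any fixed $\bar\alpha\in(0,\pi]$. Then every admissible state of (1)–(3) can be steered to every other admissible state in finite time by a piecewise constant torque $\tau_0$. No trajectory joins an admissible state and an inadmissible one in either direction.*

The last assertion follows from uniqueness of solutions. For any $A(t)$, equations (1) and (2) have straight solutions with constant heading and $\dot v_t=-A\cdot e_\theta$. Copies obey the same equations with the same $A(t)$. In particular, no platform motion can turn a straight passive robot, so this state must be excluded from the heading control of [1].

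To prove the first assertion, we need the dynamics near straight states. Put
$$v=p/\sqrt m,\qquad c=v+\beta\,e_\psi\cdot V/\sqrt m .$$
For a straight robot these are the longitudinal speeds relative to the platform and to the ground. Let $O_k$ denote terms of order $k$ in $(\alpha,\dot\alpha,\ddot\alpha)$, locally uniformly in the other variables. Then
$$\ell\dot\psi=v\alpha+\chi\dot\alpha+O_3, \tag{5}$$
$$\sqrt m\,\dot c=g\dot\alpha^2+V\cdot\tfrac{d}{dt}(\beta e_\psi), \tag{6}$$
$$\tau=\mathcal J\,\tfrac{d}{dt}(\dot\alpha+\gamma v\alpha)+O_2. \tag{7}$$
Indeed, (1) gives $\ell\dot\theta=v\alpha-b\dot\alpha$ and $\ell\dot\phi=v\alpha+a\dot\alpha$ to first order, while $\beta=\sqrt m+O_2$ and $\psi=\theta+m_h\alpha/m+O_3$. This proves (5), because reflection symmetry excludes quadratic terms. Equation (6) restates (4). Equation (7) is the $n_\theta$ component of (2), since $\dot v_h+A\cdot e_\phi=O_1$.

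For a passive robot, define $\eta=-(\dot\alpha+\gamma v\alpha)/\omega$ and $\xi=(\alpha,\eta)$. Up to errors $O(|\xi|^2)$ in *that robot's own* $\xi$,
$$\dot\xi=\begin{pmatrix}-\gamma v&-\omega\\ \omega&0\end{pmatrix}\xi,\qquad \ell\dot\psi=v\alpha+\chi\dot\alpha,\qquad \dot c=(V\cdot n_\psi)\dot\psi. \tag{8}$$
At constant $v$, both eigenvalues are stable if $v>0$ and both are unstable if $v<0$. At constant $v$, (8) also conserves
$$\ell\psi-v\eta/\omega-\chi\alpha. \tag{9}$$

Until the last step of the proof, we drop the passive positions $z_1,\dots,z_N$ from the state. For the sake of an induction, we also allow $\mathcal M$ to be any positive definite matrix. Let $K(x)$ be the closure of the set of all $z_0$-translates of states reachable from $x$. By continuous dependence, $x'\in K(x)$ implies $K(x')\subset K(x)$. Limits of states are understood up to translation.

## III. Straightening the passive robots

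A *formation* is a state in which all passive robots are straight.

**Lemma 1.** *Every set $K(x)$ contains a formation.*

*Proof.* Let $Z$ consist of the states in $K(x)$ whose active robot is straight. We can prescribe $\alpha_0(t)$ freely, since then $|\dot E|\le C(1+E)$ on bounded time intervals. So $Z$ is nonempty. The sublevel sets of $E$ in $Z$ are compact modulo translation.

Below, unindexed symbols refer to the active robot, and $V_n=V\cdot n_\psi$. The free flow $\tau_0=0$ preserves $Z$, $E$, $c$, and $\psi$. Perturb a free trajectory in $Z$ by prescribing $\alpha_0=\epsilon\varphi(t)$, where $\varphi$ is smooth with compact support in $(0,\infty)$. The state returns to $Z$, and (5)–(7) give
$$\begin{aligned}\Delta c&=\frac\epsilon\ell\int(v\varphi+\chi\dot\varphi)V_n\,dt+O(\epsilon^2),\\ \Delta E&=\epsilon^2\mathcal J\gamma\int(v\dot\varphi^2+\dot v\varphi\dot\varphi)\,dt+O(\epsilon^3).\end{aligned} \tag{10}$$
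Since $|c|\le C\sqrt E$, the function $E-\lambda c$ has a minimizer $x_\lambda\in Z$ for each $\lambda>0$. Along its free trajectory, (10) forces
$$vV_n=\chi\dot V_n. \tag{11}$$

If $\chi=0$, we claim that $V_n\equiv0$ along this trajectory. Otherwise analyticity gives $v\equiv0$, and by (5) and (6) the first variations of $\psi$ and $c$ vanish. The active robot's absolute momentum is $m(ce_\psi+V_nn_\psi)+O_2$, so the first variations of the passive robots, of $V$, and of $v$ vanish too. Hence $\dot\psi=O(\epsilon^3)$, and $V\cdot e_\psi$ is constant up to $O(\epsilon^2)$. Now (6) and (10) give
$$\sqrt m\,\Delta c=\epsilon^2g(0)\int\dot\varphi^2dt+O(\epsilon^3),\qquad \Delta E=O(\epsilon^3).$$
This contradicts minimality and proves the claim.

As $\lambda\to0$, a subsequence of $x_\lambda$ converges to a minimizer of $E$ on $Z$. Its free trajectory is bounded and satisfies (11), with $V_n\equiv0$ if $\chi=0$. Along this trajectory the second integral in (10) is nonnegative. Take
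$$\varphi(t)=(1-\kappa v(t))\,\varphi_0(t/T),$$
where $\kappa>0$ satisfies $4\kappa|v|\le1$, and $\varphi_0$ is supported in $(0,1)$ and equals one on $[1/3,2/3]$. The integrand becomes
$$-\kappa(1-2\kappa v)\,\dot v^2\varphi_0^2+O(1/T).$$
Thus $\int_{T/3}^{2T/3}\dot v^2dt$ stays bounded as $T\to\infty$. There are consequently intervals of length $\sqrt T$ on which the integral of $\dot v^2$ tends to zero.

A limit of the states at their midpoints lies on a bounded trajectory in $Z$, defined for all real time, with $v$ constant. On it $V\cdot e_\psi=c-v$ is constant. So is $V_n$, by (11) and boundedness if $\chi\ne0$, and by the claim if $\chi=0$. Hence $A\equiv0$.

By (4) and (A1), each passive momentum $p_i$ is nondecreasing along this trajectory. On its limit set, therefore, $\dot\alpha_i\equiv0$ and $\zeta_i$ is constant. Equation (2) then gives $k_i\alpha_i=0$. ∎

## IV. Dynamics of the active robot within a formation

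In a formation, the passive parameters $(\psi_i,c_i)$ are constant. Write $e_i=e_{\psi_i}$ and $n_i=n_{\psi_i}$, and let $r$ be the active robot's center of mass relative to the platform. Equation (3) becomes
$$\begin{gathered}V=V_*-m_0\mathcal N^{-1}\dot r,\qquad v_i=\bar v_i+m_0\,e_i^T\mathcal N^{-1}\dot r,\\ \mathcal N=\mathcal M+m_0\,\mathrm{Id}+\sum_{i\ge1}m_in_in_i^T,\end{gathered} \tag{12}$$
with constants $V_*$ and $\bar v_i=c_i-e_i\cdot V_*$. The formation is *isotropic* if $\mathcal N$ is a multiple of the identity.

The active robot now obeys a closed system of equations. This system is invariant under translation, under rotation by $\pi$, and under rescaling of time, with the torque rescaled accordingly. Its positive definite energy
$$\mathcal E=\tfrac12\|\zeta\|^2-\tfrac12m_0^2\,\dot r^T\mathcal N^{-1}\dot r$$
satisfies $\dot{\mathcal E}=\tau\dot\alpha$. Write $2\mathcal E=L^2+\mathcal I\dot\alpha^2$, where $L$ is the component of the velocity along the forward locked motion in this metric. The torque does no work on locked motions, and $L$ is constant while the joint is locked. Therefore
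$$\dot L=G\dot\alpha^2+hL\dot\alpha,\qquad \tau=\mathcal I\ddot\alpha+\tfrac12\dot{\mathcal I}\dot\alpha+GL\dot\alpha+hL^2, \tag{13}$$
where $G$ and $h$ depend on $(\theta,\alpha)$. Comparison with (7) shows that $h=0$ and $GL=\mathcal J\gamma v$ at $\alpha=0$. We can thus fix $\alpha_*\in(0,\bar\alpha)$ with $G>0$ for $|\alpha|\le\alpha_*$.

While $L>0$, use $\int L\,dt$ as the independent variable, and set $u=\dot\alpha/L$. The evolution of the configuration then depends on $u$ but not on $L$, and
$$\alpha'=u,\qquad (\log L)'=Gu^2+hu. \tag{14}$$

**Lemma 2.** *In a formation, the active robot can do the following.*

*(a) From any state, it can reach straight states with any heading and arbitrarily large $L$.*

*(b) Within $\{L>0\}$, it can reach any configuration with any value of $u$.*

*(c) If the formation is anisotropic, it can travel between any two states within $\{L>0\}$.*

*Proof.* For (b), ramp the joint to $\alpha_*$. The locked robot rolls around a circle, so we can choose when to ramp back to zero in order to obtain any heading. The robot can then run straight for any distance. Do this for three headings that positively span the plane, and finish with a turn and a ramp that give the required $\theta$, $\alpha$, and $u$. The three distances can be chosen to produce any net displacement.

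For (a), straighten the joint and then prescribe $\alpha=\delta\varphi(t/\delta^2)$ for $0\le t\le1$. Here $\varphi$ is smooth, nonconstant, 1-periodic, and zero near the integers, and $\delta^{-2}$ is a large integer. In (13), $h\dot\alpha$ stays bounded while $\int G\dot\alpha^2dt\to\infty$, so $L\to+\infty$. A subsequent turn changes $\log L$ by a bounded amount.

For (c), we first show that $h(\cdot,\alpha_*)$ is nonconstant. With the joint locked, $\dot\psi=\kappa p$ for a constant $\kappa\ne0$. Let $W$ be the matrix of $\mathcal N^{-1}$ in the frame $(e_\psi,n_\psi)$, and put $Q=1-\beta^2W_{11}$. In this frame,
$$A=-\beta W(\dot p,\kappa p^2)^T,\qquad \dot p=-\beta A_1,\qquad L^2=Qp^2 .$$
Solving gives
$$A=-\kappa\beta L^2Q^{-2}\,\big(W_{12},\ W_{22}-\beta^2\det W\big)^T .$$
Let $w_H$ be the joint velocity of the motion $H$. Pairing (2) with it gives $hL^2=Bw_H\cdot A$. The vector $Bw_H$ is fixed in the body, and it is nonzero because $\sin\alpha_*\neq0$. By anisotropy, $hQ^2$ is a trigonometric polynomial of degree exactly one in $2\psi$, while $Q^2$ has degree exactly two. So $h$ is nonconstant.

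Now perturb the circular motion by $\alpha=\alpha_*+\epsilon\varphi$, with $\varphi$ compactly supported and $\int h\varphi'\ne0$. Keep rolling until the heading has advanced by an odd multiple of $\pi$, and repeat the whole maneuver once. By symmetry the two displacements cancel. We obtain a *speed-changing loop*, which restores the configuration and changes $\log L$ by a smooth function of $\epsilon$ with nonzero derivative at zero. Repeating such loops produces any change in $\log L$. Together with (b), this proves (c). ∎

## V. Indirect control near a formation

We use two standard facts about analytic control systems on connected manifolds [11], [12].

- If the Lie algebra rank condition holds and all reachable sets are dense, the system is controllable.
- In a controllable system, any two states are joined *normally*, meaning by a piecewise constant input for which the final state is a submersive function of the durations.

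By the implicit function theorem, connecting trajectories can then be chosen locally to depend continuously on their endpoints. By Brouwer's theorem, a normal connection survives a uniformly small continuous perturbation of its endpoint map, with nearby durations and for all nearby endpoints. A finite covering makes this uniform over all pairs in a compact set. We call this property *robustness*.

In a formation, two passive copies are *resonant* if $(e_i,c_i)=\pm(e_j,c_j)$, or equivalently $(e_i,\bar v_i)=\pm(e_j,\bar v_j)$. A formation is *regular* if it is anisotropic, has no resonant pair, and has $L>0$.

Consider (8) along the motions of Section IV. Put $f_i=\gamma_im_0\mathcal N^{-1}e_i$. By (12), replacing $\alpha_i$ with $\exp(f_i\cdot r)\alpha_i$ removes $\dot r$ from the equation for $\xi_i$. The new coefficient matrix has off-diagonal entries $\mp\omega_i\exp(\pm f_i\cdot r)$. Its time average over the locked circle with joint angle $\alpha_*$ and center $o$ is
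$$\mathcal L_i(o)=\begin{pmatrix}-\gamma_i\bar v_i&-\Omega_i\exp(f_i\cdot o)\\ \Omega_i\exp(-f_i\cdot o)&0\end{pmatrix}. \tag{15}$$
Here $\Omega_i/\omega_i$ is the average of $\exp(f_i\cdot(r-o))$. It is even in $f_i$, by symmetry under rotation by $\pi$. Write $\mathcal L=\bigoplus_i\mathcal L_i$.

A *tour* visits circles with centers $o_1,\dots,o_n$ by fixed connecting maneuvers from Lemma 2, beginning and ending at $r=0$. Run it $\Lambda$ times faster, and stay on the $k$th circle for the whole number of turns whose duration is nearest to a chosen $t_k$. The connections take time $O(1/\Lambda)$ with $r$ bounded. By averaging, the transition matrix of $\xi$ is bounded throughout, and its final value tends to
$$\exp(t_n\mathcal L(o_n))\cdots\exp(t_1\mathcal L(o_1))$$
as $\Lambda\to\infty$.

**Lemma 3.** *Restrict $\mathcal L$ to a set of robots with no resonant pair. The Lie algebra generated by the matrices $\mathcal L(o)$ contains $\bigoplus\mathfrak{sl}_2$, and the closure of the set of these products contains $\prod SL_2$.*

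*Proof.* Let $\mathcal W$ consist of those $X$ in the Lie algebra for which $\exp(tX)$ lies in that closure for all $t\ge0$. This is a closed convex cone. The set $\mathfrak h=\mathcal W\cap-\mathcal W$ is a Lie algebra, and conjugation by $\exp\mathfrak h$ preserves $\mathcal W$ [9], [12].

Let $E_{jk}$ be the $2\times2$ matrix units, and set $R=E_{21}-E_{12}$ and $S=E_{21}+E_{12}$. Superscripts indicate blocks. Group the robots into classes $I$ by the relation $f_i=\pm f_j$. Choose a vector $d$ for which the numbers $\nu_I=|f_i\cdot d|$ are nonzero and distinct, and put $\epsilon_i=\operatorname{sign}(f_i\cdot d)$. Then
$$\mathcal L(td)=\mathcal D+\sum_I\big(\cosh(t\nu_I)R_I-\sinh(t\nu_I)S_I\big),$$
where
$$\mathcal D=-\sum_i\gamma_i\bar v_iE_{11}^i,\qquad R_I=\sum_{i\in I}\Omega_iR^i,\qquad S_I=\sum_{i\in I}\epsilon_i\Omega_iS^i .$$

Normalize $\mathcal L(td)+\mathcal L(-td)$ and let $t\to\infty$. This puts $R_I$ in $\mathcal W$ for the largest $\nu_I$. Its flow is recurrent, so $R_I\in\mathfrak h$. Subtracting and repeating gives every $R_I\in\mathfrak h$, and also $\mathcal D\in\mathcal W$. The same procedure with $t\to\pm\infty$ then gives every $S_I\in\mathfrak h$.

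Conjugate the blocks having $\epsilon_i=-1$ by $R$. Iterated brackets give $\sum_I\Omega_i^{2k+1}R^i$ and $\sum_I\Omega_i^{2k+1}S^i$ for all $k\ge0$. By Vandermonde's determinant, $\mathfrak h$ contains the diagonal copy of $\mathfrak{sl}_2$ on each subclass $I'$ with a common value of $\Omega_i$.

The robots in $I'$ have equal $(\omega,\gamma)$, so they are copies by (A2). Since none are resonant, the numbers $\rho_i=\epsilon_i\gamma_i\bar v_i$ are distinct on $I'$. Conjugating $\mathcal D$ by $\exp(t\sum_{I'}E_{12}^i)$ adds $t\sum_{I'}\rho_iE_{12}^i$ to it. Letting $t\to\pm\infty$ puts this sum in $\mathfrak h$. Brackets now give $\sum_{I'}\rho_i^kX^i$ for all $k\ge0$ and $X\in\mathfrak{sl}_2$. A second use of Vandermonde's determinant separates the blocks. ∎

The next lemma lets us add variables that are obtained by integration.

**Lemma 4.** *Let a controllable analytic system have an output $Y\in\mathbb R^n$ whose rate is a smooth function of the state. Suppose one symmetry of the system negates increments of $Y$, and a continuous family of symmetries multiplies them by $\exp(tP)$, with $P$ invertible. If the increments over closed trajectories span $\mathbb R^n$, then the system with $Y$ adjoined is controllable.*

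*Proof.* Choose closed trajectories with independent increments $Y_1,\dots,Y_n$. For each $k$, travel from a fixed state to the image of the $k$th trajectory under the symmetry with parameter $t_k$, traverse it $j$ times, and return. Do the same with its negated image. The total increment is
$$j\sum_k(\exp(t_kP)-\mathrm{Id})Y_k+O(1).$$
The remainder is independent of $j$ and continuous for $(t_1,\dots,t_n)$ near zero. The sum is a local diffeomorphism at zero. By Brouwer's theorem, these increments cover a ball about zero with radius proportional to $j$. ∎

**Lemma 5.** *Fix the parameters of a regular formation, and let $y$ denote the active robot's state. Drive (8) by the dynamics of Section IV. The resulting linearized system, with variables $y\in\{L>0\}$, $\xi_i\in\mathbb R^2\setminus\{0\}$, and $(\delta\psi_i,\delta c_i)\in\mathbb R^2$, is controllable.*

*Proof.* First omit $(\delta\psi_i,\delta c_i)$. By Lemma 3, the system $\dot\xi=\mathcal L(o)\xi$ with input $o$ is controllable on $(\mathbb R^2\setminus\{0\})^N$. We imitate its normal connections by tours. Lemma 2(c) lets all these tours begin and end at one state $y_\Lambda$.

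The durations $t_k$ can be varied continuously, by applying a speed-changing loop before the $k$th stay and undoing its effect on $L$ afterward. Robustness shows that for one large $\Lambda$, closed tours join all pairs in $\{1/2\le|\xi_i|\le2\}$. Transition matrices commute with scalings of the individual blocks, so repeated tours join all pairs in $(\mathbb R^2\setminus\{0\})^N$. With Lemma 2(c), this gives controllability in $(y,\xi)$.

We now apply Lemma 4, using the scalings of $\xi$ as symmetries. Since blocks can be scaled separately, it suffices to show that the increments for each single robot span $\mathbb R^2$. Suppose instead that $\lambda_1\delta\psi_i+\lambda_2\delta c_i$ has zero increment over every closed trajectory, with $(\lambda_1,\lambda_2)\ne0$.

Its increment along any trajectory is then the change in a locally bounded function $\Phi(y,\xi)$, which is unique if we require it to be odd in $\xi$. By uniqueness, $\Phi$ is independent of $z_0$, homogeneous of degree one in $\xi_i$, and homogeneous of degree zero in the other blocks. If the active robot runs straight with $v_i>0$, then $\xi_i\to0$ and so $\Phi\to0$. At such states, (9) gives
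$$\ell_i\Phi=(\lambda_1+\lambda_2V\cdot n_i)(v_i\eta_i/\omega_i+\chi_i\alpha_i).$$

Choose the active heading so that $v_i$ increases with $L$ and $V\cdot n_i$ varies with $L$. Then $\Pi(L)=(\lambda_1+\lambda_2V\cdot n_i)v_i/\omega_i$ is a nonconstant polynomial. Fix a maneuver between straight states with this heading that takes $L=1$ to $L=2$. Run it $\Lambda$ times faster, starting with $\xi_i=(0,1)$.

The maneuver lasts $O(1/\Lambda)$. Throughout it,
$$\alpha_i=O(1/\Lambda),\qquad \eta_i=1+O(1/\Lambda^2),\qquad \dot\alpha_i=O(1),\qquad v_i,\ V=O(\Lambda).$$
By (8), the change in $\Phi$ is bounded. But the change in $\ell_i\Phi$ is $\Pi(2\Lambda)-\Pi(\Lambda)+O(1)$, which is unbounded. ∎

**Lemma 6.** *Every regular formation has a neighborhood whose admissible states are mutually reachable in the nonlinear system.*

*Proof.* By (12), $(y,\xi_i,\psi_i,c_i)$ are coordinates near any compact set of formations. Substitute
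$$\xi_i=\epsilon_i\hat\xi_i,\qquad (\psi_i,c_i)=(\bar\psi_i,\bar c_i)+\epsilon_iY_i .$$
Let the positive scales $\epsilon_i$ tend to zero, and let $(\bar\psi_i,\bar c_i)$ tend to the parameters of the formation. The rescaled equations converge locally uniformly to those of Lemma 5. The ratios of the scales are irrelevant, because each robot's error in (8) is quadratic in its own $\xi_i$.

By robustness, for small scales and nearby centers, all states with $y$ near its reference value, $1/2\le|\hat\xi_i|\le2$, and $|Y_i|\le1$ are mutually reachable. Every nearby admissible state is interior to such a set, if we take $\epsilon_i=|\xi_i|$ and center at its own parameters. Mutual reachability classes are therefore open near the formation. The admissible part of a small product neighborhood is $\{\xi_i\ne0\text{ for all }i\}$, which is connected. ∎

Each connected component $\mathcal F$ of the regular formations thus determines a translation-invariant class $\mathcal C(\mathcal F)$ of mutually reachable states. If $x$ is admissible and $K(x)$ meets $\mathcal F$, then $x$ reaches $\mathcal C(\mathcal F)$, and $K(x)$ contains the closure of $\mathcal F$.

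## VI. Indirect control of the whole school

The formation supplied by Lemma 1 needn't be regular. We change it by using the instability of backward rolling.

Given a formation $s$ and a unit vector $d$, let $s(d,\Lambda)$ be the formation with the same passive parameters in which the active robot is straight and $m_0\mathcal N^{-1}\dot r=\Lambda d$. In this formation $v_i=\bar v_i+\Lambda\,e_i\cdot d$. If $s\in K(x)$, Lemma 2(a) gives $s(d,\Lambda)\in K(x)$ for an unbounded set of $\Lambda>0$. We always take $\Lambda$ in this set. After a small correction of $\alpha_0$, the reachable states that approximate $s(d,\Lambda)$ can be assumed to have an exactly straight active robot.

**Lemma 7.** *Let $x$ be admissible and let $s\in K(x)$ be a formation. Suppose all $e_i\cdot d\ne0$ and $I=\{i:e_i\cdot d<0\}$ is nonempty. Fix a large $\Lambda$. For each small $\delta>0$, there is a state $x_\delta\in K(x)$ within $O(\delta)$ of $s(d,\Lambda)$, with $|\xi|$ comparable to $\delta$, in which the active robot and all robots outside $I$ are straight. Moreover,*
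$$\ell_i\big(\psi_i-\psi_i(s)\big)=v_i\eta_i/\omega_i+\chi_i\alpha_i+O(\delta^2). \tag{16}$$

*Proof.* Follow the free flow from reachable states converging to $s(d,\Lambda)$. These are admissible, so every $\xi_i\ne0$. In suitable norms, $\xi_i$ grows exponentially for $i\in I$ and decays exponentially otherwise, as long as the state remains near $s(d,\Lambda)$. Stop when the largest norm reaches $\delta$.

Up to that time $\int|\xi|\,dt=O(\delta)$, so the other variables stay within $O(\delta)$ of their reference values. The quantity (9), evaluated with the reference value of $v_i$, changes by $O(\delta^2)$. Take $x_\delta$ to be a limit of the stopping states. ∎

Next consider a tour from $s(d,\Lambda)$ to $s(d',\varsigma\Lambda)$, after which the active joint stays straight forever. We can arrange that $\varsigma\ge1$, with $\varsigma$ independent of $\Lambda$. In the anisotropic case this follows from Lemma 2(c). In the isotropic case $h$ depends only on $\alpha$, so by (14) a tour with $|\alpha|\le\alpha_*$ cannot end with a smaller $L$.

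Suppose $e_i\cdot d'>0$. During the tour, the linearized heading of robot $i$ changes by $O(|\xi_i|)$, because $\gamma v\alpha=-\dot\alpha-\omega\eta$. Afterward $\xi_i$ decays and (9) applies. The total change is therefore
$$\ell_i\,\delta\psi_i=-\varsigma\Lambda\,(e_i\cdot d')\,\eta_i^+/\omega_i+O(|\xi_i|). \tag{17}$$
Here $\xi_i$ is the initial value, $\eta_i^+$ is the value at the end of the tour, and the error is uniform in $\Lambda$. In the nonlinear system, applying a tour will mean prescribing the same $\alpha_0(t)$.

**Lemma 8.** *If $x$ is admissible and $K(x)$ contains a formation with no resonant pair, then $K(x)$ contains every regular formation.*

*Proof.* Call the formation $s$. If it is anisotropic, Lemma 2(a) makes it regular.

Suppose it is isotropic. Choose $d$ as in Lemma 7 and put $d'=-d$. The robots in $I$ are then stable after a tour, and the others remain exactly straight if we start from $x_\delta$.

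Fix a large number $\Gamma$. For each unit vector $\hat\xi=(\hat\xi_j)_{j\in I}$, pick $i$ with $\hat\xi_i\ne0$. By Lemma 3, there are two tours whose limiting matrices send $\hat\xi_i$ to points at distance less than one from $(0,\pm\Gamma)$, while leaving the other blocks with norm less than two. By compactness, finitely many tours serve for all $\hat\xi$.

Now take $\Lambda$ large and then $\delta$ small. Apply to $x_\delta$ the two tours belonging to the direction of its $\xi$. Each leads asymptotically to a formation in $K(x)$ with $L>0$. Exponential decay bounds the nonlinear errors by $O(\delta^2)$. By (16) and (17), the two vectors of headings differ from that of $s$ by
$$\varsigma\Lambda|\xi|\,\big(\mp C_i\Gamma\,\mathbf 1_i+O(1)\big).$$
Here $\mathbf 1_i$ is the $i$th coordinate vector, and both $C_i>0$ and the error bound are independent of $\Gamma$.

The derivative $\partial\mathcal N/\partial\psi_i$ is traceless and nonzero. For large $\Gamma$ and small $\delta$, both new formations are therefore regular. If the isotropic parameters form a smooth hypersurface near those of $s$, the two formations lie on opposite sides of it.

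In either case, $K(x)$ contains the closure of one component $\mathcal F$. Resonance has codimension two, so the nonresonant parameters form a connected manifold. The isotropic parameters are a proper analytic subset of it. Any two components are therefore linked by a path that meets this subset finitely often, and only at smooth hypersurface points. The preceding construction carries $K(x)$ across each such point. ∎

It follows that all the classes $\mathcal C(\mathcal F)$ coincide. Call this class $\mathcal C$.

**Lemma 9.** *For every admissible $x$, the set $K(x)$ contains all regular formations. In particular, $x$ reaches $\mathcal C$.*

*Proof.* We use induction on $N$, for all positive definite $\mathcal M$. Lemmas 1 and 8 settle $N=1$. For $N>1$, take a formation in $K(x)$ and a direction $d$ with all $e_i\cdot d\ne0$.

We first bring the headings into an open half-plane. If all the numbers $e_i\cdot d$ have the same sign, we need only replace $d$ by $-d$ if necessary. Otherwise, Lemma 7 gives a state $x_\delta\in K(x)$ whose nonstraight passive robots form a nonempty subset of $I$, where $|I|<N$.

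Treat these robots as a smaller school. Each straight passive robot adds $m_jn_jn_j^T$ to $\mathcal M$ and a constant to the momentum. A constant shift of $V$ removes the latter without affecting (2). Any set of twins acts as one copy with the summed masses, inertias, and stiffness. The smaller school is admissible and satisfies (A1) and (A2).

By induction, $K(x_\delta)$ contains a formation in which all robots of the smaller school have $e_i\cdot d>0$. The other robots keep their signs. Thus $|I|$ has decreased, and repetition gives a formation with every $e_i\cdot d>0$.

Among such formations in $K(x)$, choose $s$ with the fewest resonant pairs. Suppose $(i,j)$ is one. Since both headings lie in the half-plane, $(\psi_i,c_i)=(\psi_j,c_j)$. Take $d'=d$ and apply Lemma 3 to block $i$ alone. By (17) and compactness, there are finitely many tours and a large $\Lambda$ such that, for every $\xi_i\ne0$, two of the tours give different values of $\delta\psi_i$.

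For the $k$th tour and its final straight run, let $\mathcal T_k$ be the linear map from the initial $(\xi_i,\delta\psi_i,\delta c_i)$ to the limiting $(\delta\psi_i,\delta c_i)$. By construction, these maps have no common nonzero kernel vector.

Apply the tours to a reachable state $x'$ close to $s(d,\Lambda)$. All passive robots are stable in the final run, so each tour leads to a formation in $K(x)$ with parameters close to those of $s$. Since $x'$ has no twins,
$$D=(\xi_i-\xi_j,\ \psi_i-\psi_j,\ c_i-c_j)\ne0$$
at $x'$. The two robots obey the same equation, driven by the same $V(t)$ and $A(t)$, so their difference obeys a linear equation.

As $x'\to s(d,\Lambda)$, the coefficients of this equation converge uniformly to those of (8). The coefficients multiplying $\psi_i-\psi_j$ and $c_i-c_j$ are $O(|\xi_i|+|\xi_j|)$, so their time integrals tend to zero. Exponential stability and Gronwall's inequality show that the limiting difference is $\mathcal T_kD+o(|D|)$. This is nonzero for some $k$.

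The corresponding formation has fewer resonant pairs than $s$, a contradiction. So $s$ has none, and Lemma 8 applies. ∎

Let $\sigma$ reverse all velocities. If $x(t)$ is a trajectory, then so is $\sigma x(-t)$, with torque $\tau_0(-t)$. Hence $\sigma\mathcal C$ is a class of mutually reachable states, and every admissible state can be reached from it. The active robot rolls forward in the formations that define $\mathcal C$, and backward in those that define $\sigma\mathcal C$. A passive robot's recoil takes us from one class to the other.

**Lemma 10.** *Some trajectory leads from $\mathcal C$ to $\sigma\mathcal C$.*

*Proof.* Start at rest with $\tau_0=0$, with $\alpha_1=\delta>0$ small, and with all other robots straight. Choose pairwise nonparallel passive headings for which $\mathcal N$ is anisotropic, and choose $e_0=-e_1$. The other robots stay straight, with $c_j=0$. Robot 1 then obeys (13) with $\tau=-k\alpha$ and with $\mathcal N$ replaced by
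$$\mathcal N_1=\mathcal M+m_1\,\mathrm{Id}+\sum_{j\ne1}m_jn_jn_j^T .$$

Omit the index 1 for now. Conservation of energy keeps $L$ and $\xi$ of order $\delta$. Let $G_*>0$ be a lower bound for $G$ near $\alpha=0$. Equations (8) and (13) give
$$\frac d{dt}\Big(L+\tfrac12G_*\omega\,\alpha\eta\Big)\ge\Big(\tfrac12G_*\omega^2-O(\delta)\Big)|\xi|^2 .$$
The quantity on the left starts at zero and remains $O(\delta)$. Therefore $\int_0^\infty|\xi|^2dt=O(\delta)$, $\xi\to0$, and $L$ tends to a positive limit. Since $\dot v=O(|\xi|)$ here, the quantity (9) has derivative $O(|\xi|^2)$. The heading thus converges, with total change $O(\delta)$.

The trajectory $x(t)$ tends to a formation $s$ in which $v_1>0$ and
$$v_0=-e_0\cdot V=m_1v_1\,e_0^T\mathcal N_1^{-1}e_1<0 .$$
For small $\delta$, the formation $\sigma s$ is regular. Since the motion began at rest, $x(-t)=\sigma x(t)\to\sigma s$. Take $t$ large and perturb $x(-t)$ slightly to an admissible state. By Lemma 6, this state lies in $\mathcal C$, and its free trajectory lies in $\sigma\mathcal C$ after time $2t$. ∎

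*Proof of the Theorem.* For admissible $x$ and $x'$, Lemmas 9 and 10 give
$$x\longrightarrow\mathcal C\longrightarrow\sigma\mathcal C\longrightarrow x' .$$
This proves controllability with the passive positions omitted.

Now take $\mathcal M=M\,\mathrm{Id}$, and apply Lemma 4 to $Y=(z_1,\dots,z_N)$, with rotations of the plane as the symmetries. At any regular formation, the system of Lemma 5 has a normal closed trajectory of some duration $T>0$. By robustness, it is a limit of closed trajectories of the rescaled nonlinear systems in Lemma 6. Since $r$ returns to its initial value, (12) shows that their increments of $Y$ converge to
$$T(\bar v_1e_1,\dots,\bar v_Ne_N).$$
The $\bar v_i$ are the passive speeds when $\dot r=0$, so they can be prescribed freely, and regular parameters are dense. These vectors therefore span $\mathbb R^{2N}$.

Lemma 4 gives controllability on the full set of admissible states. Normality then supplies a piecewise constant torque. ∎

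## VII. Conclusions and future work

Under (A1) and (A2), one joint torque controls all $6(N+1)$ state variables of a mixed school, provided no passive robot is straight and no two are twins. This settles the controllability question for the mixed populations proposed in [1], including schools of identical robots with the link parameters used there.

Additional active robots satisfying (A1), with unrestricted joints, cause no difficulty. Each can flex briefly at the start and end of the maneuver, and in between imitate a spring whose frequency differs from all the others. The theorem also shows that a driven platform can steer any number of passive robots satisfying (A1) and (A2) between admissible states, by replaying the acceleration that an active robot would have produced.

The hypothesis $N\ge1$ cannot be dropped. For a solitary robot, $G$ tends uniformly to $g>0$ as $M\to\infty$. On a heavy platform, (13) then shows that a positive $L$ stays positive under every input. A single flexing passive companion enables the robot to stop and reverse.

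Our maneuvers may be long and may require large torques. We have not addressed prescribed torque bounds, collision avoidance, dissipation, or the parameter coincidences excluded by (A2). The growth of the time and energy of a maneuver with the size of the school also remains to be determined.
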